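# Minimax model selection in misspecified models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In misspecified regression models with a deterministic design, the Kullback–Leibler principle of model selection requires the trace of a covariance contrast matrix that cannot be estimated consistently. We determine the exact cost of this obstacle, measured by the smallest multiple of the oracle risk that a selection rule can guarantee. For stable fits in any generalized linear model with bounded responses, this multiple is the value of a problem involving one observation. For least squares fits with leverages at most $h$, it is $(1+h)/(1-h)$, the factor in Akaike's final prediction error, and an explicit rule attains it. We also find the exact multiples for the generalized AIC and leave-one-out cross-validation, neither of which is optimal even to first order in $h$. For any individual list of $e^{o(n)}$ linear models, we identify the minimax regret up to $o(n)$. The dimension may be proportional to the sample size throughout.

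## 1. Introduction

Suppose that independent responses $Y_1,\dots,Y_n$ are observed at fixed values of the covariates, and that one of $M$ fitted generalized linear models (GLMs) has to be chosen. Nothing is assumed about how the mean or variance of $Y_i$ depends on the covariates. The Kullback–Leibler (KL) principle of Akaike (1973) asks for the fit closest to the true distribution. This paper determines how well that can be done.

For models of fixed dimension, Lv and Liu (2014) showed that the appropriate correction to the maximum quasi-log-likelihood is the trace of a covariance contrast matrix $H_n$. This gave a rigorous fixed-design version of the criterion of Takeuchi (1976), which they called the generalized AIC (GAIC). They proved consistency of an estimator of $H_n$ under correct specification. They left open its estimation under misspecification, the case of diverging dimension, and the optimality of the resulting criteria. These questions share one difficulty. With a single observation from each distribution, an error in the mean can be indistinguishable from noise, so the sandwich covariance is not consistently estimable (Chow, 1984; Bachoc et al., 2020).

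Existing theory identifies situations in which the difficulty is harmless. Shibata (1981), Li (1987) and, under heteroscedasticity, Andrews (1991) gave sufficient conditions for asymptotic efficiency, which involve known variances or negligible leverages. Flynn et al. (2013) treated GLMs whose bias dominates their dimension, and Ding et al. (2021) treated Takeuchi's criterion for identically distributed data. Demirkaya et al. (2022) studied selection consistency in high dimensions. Dalalyan and Salmon (2012) and Bellec (2018) obtained leading constant one for aggregation when the variances are known or can be estimated well.

The closest earlier results are those of Baraud et al. (2009) and Arlot (2008). The former proved oracle inequalities for Gaussian regression with an unknown common variance. For the final prediction error (FPE) criterion of Akaike (1970), their bound multiplies the bias of a $d$-dimensional model by $(n+d)/(n-d)$ and by a further constant larger than one. The latter showed that penalties depending only on dimension are inefficient under heteroscedasticity. To our knowledge, the best constant over all selection rules has not been determined.

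We call this constant the *price* of misspecification and compute it in three settings. The first covers arbitrary stable fitting methods in an arbitrary GLM. The second covers least squares, where an inequality for pairs of projections shows that the FPE factor is the exact minimax constant. In the third, the design is fixed and may be arbitrary, and we show that Gaussian mixtures with matching second moments are asymptotically least favourable.

Section 2 formulates the problem, and Section 3 states the main results. Section 4 collects the conditions and supporting lemmas. Section 5 compares the constants numerically, and Section 6 discusses their scope. Proofs are in the Appendix.

## 2. Model misspecification and the Kullback–Leibler principle

### 2.1. Working models and losses

Let $Y=(Y_1,\dots,Y_n)^\top$ have an unknown product distribution $G$, with mean $\mu$ and covariance $\Sigma=\operatorname{diag}(\sigma_i^2)$. Put $\varepsilon=Y-\mu$. The working densities are proportional to $\exp\{\theta y-b(\theta)\}$, where $b$ is smooth and convex on $\mathbb R$. With $b^*$ the convex conjugate of $b$, define
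$$\rho(u,\theta)=b(\theta)-u\theta+b^*(u)\ge0 .$$

We are given $M\ge2$ candidate fits $\hat\theta_m=\hat\theta_m(Y)\in\mathbb R^n$, with losses and risks
$$L_m=\sum_{i=1}^n\rho(\mu_i,\hat\theta_{m,i}),\qquad R_m=EL_m .$$
Thus $L_m$ is the KL divergence of the fitted model from $G$, less the infimum of that divergence over the saturated working model. For binary responses it is the KL divergence itself.

For least squares we take $b(\theta)=\theta^2/2$ and double the loss. Let $P_m$ be the orthogonal projection onto model $m$, let $P_m^\perp=I-P_m$, and let $h_{m,i}=(P_m)_{ii}$ be the leverages. Then
$$L_m=\|P_mY-\mu\|^2,\qquad R_m=\|P_m^\perp\mu\|^2+\operatorname{tr}(P_m\Sigma).\tag{1}$$
The last term is the trace of the covariance contrast matrix $H_{n,m}=(X_m^\top X_m)^{-1}X_m^\top\Sigma X_m$.

### 2.2. The price of misspecification

A *selector* $\hat m$ is a possibly randomized function of $Y$ and the list of candidates.

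**Definition 1.** Given a class of lists and true distributions, a constant $K$ is *attainable* if, for every fixed $M$, there are selectors satisfying
$$EL_{\hat m}\le K\min_mR_m+o(n)$$
uniformly over the class. The *price* of the class is the infimum of the attainable constants. The price of a particular criterion is defined in the same way, using the selector that minimizes it.

Allowing a fixed $M$ and a remainder $o(n)$ makes the lower bounds strong. Our upper bounds allow $M$ to grow, and several have much smaller remainders.

## 3. Exact prices in misspecified models

### 3.1. Generalized linear models

Holding the other responses fixed, call $y_i\mapsto\hat\theta_{m,i}(y)$ a *response curve* of fit $m$. Its slope plays the role of a leverage. Suppose that all response curves belong to a class $\mathcal F$.

Consider a scalar response $Y$, a random scalar mean $\mu$, and a random curve $f\in\mathcal F$. Call the triple $(\mu,f,Y)$ *admissible* if
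$$E(Y\mid\mu,f)=\mu\qquad\text{and}\qquad Y\text{ is independent of }f.$$
Here $f$ represents the curve used by an oracle. It may be related to $\mu$, but the response reveals nothing about it. Define
$$K(\mathcal F)=1+\sup\frac{E\operatorname{cov}\{\mu,f(Y)\mid Y\}}{E\rho\{\mu,f(Y)\}},\tag{2}$$
where the supremum is over admissible triples and $0/0=0$.

**Theorem 1.** Assume Conditions 1 and 2 in Section 4.1, where $\Delta_n$ bounds the $\ell_1$ change in a fit when one response is changed.

(a) If $K(\mathcal F)<\infty$ and $\Delta_n\log M=o(n)$, every list has a selector with
$$EL_{\hat m}\le K(\mathcal F)\min_mR_m+o(n),$$
uniformly in the list and in $G$.

(b) For every $0<K<K(\mathcal F)$, there are $c>0$, a fixed $M$, and lists with $\Delta_n=O(1)$ such that, for infinitely many $n$, every selector satisfies
$$\sup_G\{EL_{\hat m}-K\min_mR_m\}\ge cn .$$

We give two applications. In logistic regression, a response curve $f_{m,i}$ has only two values. Put
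$$\eta_{m,i}=f_{m,i}(1)-f_{m,i}(0),\qquad p^y_{m,i}=b'\{f_{m,i}(y)\},\qquad z_{m,i}=\frac{p^0_{m,i}}{1-p^1_{m,i}+p^0_{m,i}}.$$

**Definition 2.** The *flip GAIC* of fit $m$ is
$$2\sum_i\{b(\hat\theta_{m,i})-Y_i\hat\theta_{m,i}\}+2\sum_i\eta_{m,i}(Y_i-z_{m,i})^2 .$$

Computing a covariance penalty by flipping labels is an idea of Efron (2004). The centring at $z_{m,i}$ makes the bias of the penalty a small fraction of the risk, whatever the true probabilities are.

**Proposition 1.** In logistic regression, fix $T>0$ and let
$$\mathcal F=\{f:|f|\le T,\ 0\le f(1)-f(0)\le\eta\},\qquad \eta\le1.$$
Then $K(\mathcal F)=1+\eta/2+O(\eta^2)$ as $\eta\to0$. Under Condition 2, the minimizer of the flip GAIC satisfies
$$EL_{\hat m}\le\Big\{1+\frac{\eta}{2(1-\eta/4)^2}\Big\}\min_mR_m+C_T(Mn\Delta_n)^{1/2}.\tag{3}$$

So this criterion is minimax to first order in $\eta$. Once the response has three values, however, small slopes no longer force the price towards one.

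**Proposition 2.** Let $b(\theta)=\theta^2/2$, let the responses lie in $\{-1,0,1\}$, and let $\mathcal F$ consist of all nondecreasing $h$-Lipschitz curves bounded by one. Then $K(\mathcal F)\ge2+\sqrt2$ for every $h>0$.

### 3.2. Least squares

Least squares fits have structure that their response curves do not record. Suppose that $h_{m,i}\le h$ for all $m$ and $i$, where $0<h<1$, and put $\alpha=h/(1-h)$.

For $k<l$, let $t_i=(h_{l,i}-h_{k,i})/\alpha$, and choose a symmetric matrix $Q=Q_{lk}$ such that, for all $i$,
$$-P_k^\perp\preceq Q\preceq P_l^\perp,\qquad -h_{k,i}\le Q_{ii}-t_i\le h_{l,i},\qquad\sum_{j\ne i}Q_{ij}^2\le3(h_{k,i}+h_{l,i}).\tag{4}$$
This is a convex feasibility problem involving only the design. Since $|t_i|\le1-h$, Lemma 2 in Section 4.2 shows that it always has a solution. Set $Q_{kl}=-Q_{lk}$ and $Q_{kk}=0$. Then (4) holds for every ordered pair.

**Definition 3.** Let
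$$\Lambda_{lk}=\|P_l^\perp Y\|^2-\|P_k^\perp Y\|^2+2\alpha Y^\top Q_{lk}Y.$$
The *pairwise GAIC* draws $\hat m$ from the probability vector $w$ of least Euclidean norm satisfying
$$\sum_lw_l\Lambda_{lk}\le0\quad\text{for every }k.\tag{5}$$

Such a vector exists because a zero-sum game with an antisymmetric matrix has value zero. It is a maximal lottery in the sense of Fishburn (1984). Selection through pairwise comparisons follows the approach of Birgé (2006), and prescribing the diagonal of a quadratic form follows Rao (1970).

The statistic $\alpha Y^\top Q_{lk}Y$ estimates $\operatorname{tr}H_{n,l}-\operatorname{tr}H_{n,k}$. It need not be consistent, but (4) confines its bias to $[-\alpha R_k,\alpha R_l]$.

**Theorem 2.** Under Condition 3, the price of selection among least squares fits with leverages at most $h$ is
$$K_h=\frac{1+h}{1-h}\qquad\text{for every }h\in(0,1).$$
For all $n$, $M$ and $\epsilon\in(0,1]$, the pairwise GAIC satisfies
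$$EL_{\hat m}\le(1+\epsilon)K_h\min_mR_m+CK_h^2\,\frac{\log M}{\epsilon}.\tag{6}$$
The lower bound already holds for Gaussian responses.

The models need not be nested, and neither the ratio of the variances nor the size of the mean is restricted.

### 3.3. Generalized AIC and cross-validation

Several familiar criteria have the form
$$\sum_i\omega(h_{m,i})(P_m^\perp Y)_i^2 .\tag{7}$$
With fixed dispersion, GAIC based on the simple estimator of Lv and Liu (2014) has $\omega(x)=1+2x$. Leave-one-out cross-validation has $\omega(x)=(1-x)^{-2}$. Using leave-one-out residuals in the simple estimator, as in the jackknife of MacKinnon and White (1985), gives $\omega(x)=1+2x/(1-x)^2$. We call this last criterion the jackknife GAIC.

**Theorem 3.** In the setting of Theorem 2, these criteria have the following exact prices.

| Criterion | Price | Expansion as $h\to0$ |
|---|---|---|
| GAIC | $(1+2h)/\{2(1-h)^2-1\}_+$ | $1+6h+O(h^2)$ |
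| Cross-validation | $(1-h)^{-3}$ | $1+3h+O(h^2)$ |
| Jackknife GAIC | $(1+h^2)/(1-h)^2$ | $1+2h+O(h^2)$ |

When a price is finite, (6) holds with that price in place of $K_h$ and with $C$ also depending on $h$.

The equivalence of GAIC and cross-validation suggested by Stone (1977) therefore fails at first order in the leverage. The price of GAIC is infinite for $h\ge1-2^{-1/2}$. Of the three criteria, only the jackknife GAIC is minimax to first order.

### 3.4. An individual design

Now fix any list of projections, with no condition on their leverages. Let $\mathcal S$ be a nonempty convex set of diagonal matrices with diagonal entries in $(0,1]$. It describes what is known about the variances. For $K>1$, define
$$\operatorname{Reg}_n(K)=\inf_{\hat m}\sup_G\{EL_{\hat m}-K\min_mR_m\},$$
where $G$ ranges over distributions that have Lebesgue densities, satisfy Condition 3, and have $\Sigma\in\mathcal S$.

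A *configuration of width $\tau$* consists of a vector $\nu$, a symmetric matrix $\Gamma$, and finitely many $\Sigma_1,\dots,\Sigma_N\in\mathcal S$ with $\Sigma_a\preceq\Gamma\preceq\tau I$. Put
$$r_m(a)=\|P_m^\perp\nu\|^2+\operatorname{tr}(P_m^\perp\Gamma)+\operatorname{tr}\{(2P_m-I)\Sigma_a\}.\tag{8}$$
This is the average risk when $\mu\sim N(\nu,\Gamma-\Sigma_a)$ and, independently, $\varepsilon\sim N(0,\Sigma_a)$. Every such scenario gives the same distribution $N(\nu,\Gamma)$ for $Y$. Let $v_n(K,\tau)$ be the supremum over configurations of
$$\min_m\frac1N\sum_ar_m(a)-\frac KN\sum_a\min_mr_m(a).\tag{9}$$

**Theorem 4.** Fix $K>1$. If $\tau_n\to\infty$ and $\tau_n\log M=o(n)$, then
$$\operatorname{Reg}_n(K)=v_n(K,\tau_n)+o(n),$$
uniformly in the list and in $\mathcal S$.

To leading order, then, the only obstruction to selection is that one covariance matrix can be split into signal and noise in several ways. The theorem also measures the value of prior information about the variances.

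**Corollary 1.** If, in Theorem 2, the responses have densities and their variances are known to lie in $[s,1]$, where $0<s<1$, then the price is
$$K_{h,s}=\frac{1+h-s}{(1-h)(1-s)+hs}.$$

For example, knowing every variance to within a factor of two still leaves a price of $1+2h$.

## 4. Technical conditions and results

### 4.1. Technical conditions

**Condition 1.** The responses lie in a fixed compact set $\mathcal Y\subset\mathbb R$ and have densities with respect to a fixed finite measure with support $\mathcal Y$. The function $b^*$ is finite and continuous on the convex hull of $\mathcal Y$.

**Condition 2.** The fits are measurable, and their response curves belong to a fixed compact set $\mathcal F\subset C(\mathcal Y)$. Changing one response changes each $\hat\theta_m$ by at most $\Delta_n\ge1$ in $\ell_1$ norm.

**Condition 3.** For a fixed $\kappa\ge1$ and all $i$, we have $\sigma_i\le1$ and $Ee^{t\varepsilon_i}\le e^{\kappa^2\sigma_i^2t^2/2}$ for all real $t$.

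Condition 1 includes all binary distributions. Condition 2 covers quasi-likelihood fits with a $\lambda$-strongly convex penalty, such as ridge or the elastic net, when the fitted linear predictors are clipped to a fixed interval. Indeed, the coefficient vector is a monotone, $\lambda^{-1}$-Lipschitz function of $X^\top y$. The response curves are therefore nondecreasing and $\|x_i\|^2/\lambda$-Lipschitz. If $\|X\|^2=O(\lambda)$, then $\Delta_n=O(n^{1/2})$, whatever the number of covariates.

The bound $\sigma_i\le1$ in Condition 3 only fixes the scale, since the selectors in Theorems 2 and 3 are scale invariant. In results under this condition, $C$ depends only on $\kappa$ unless stated otherwise.

### 4.2. Supporting results

For a symmetric matrix $D$, write $D=D_+-D_-$ for its decomposition into positive and negative parts, and put $|D|=D_++D_-$. The first lemma is the source of the constant $K_h$.

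**Lemma 1.** If $P_1,P_2$ are orthogonal projections, $U_1,U_2\succeq0$, and $D=U_2-U_1$, then
$$\operatorname{tr}(P_1^\perp U_1)+\operatorname{tr}(P_2^\perp U_2)\ge\operatorname{tr}\{(I-P_1-P_2)|D|\}.$$

**Lemma 2.** For any projections $P_k,P_l$ and any $t_i\in[-(1-h_{k,i}),\,1-h_{l,i}]$, there is a symmetric matrix satisfying (4).

The remaining two lemmas are standard tools, stated in the forms we need.

**Lemma 3.** Under Condition 3, for symmetric $A$ and $x>0$, with probability at least $1-4e^{-x}$,
$$|Y^\top AY-EY^\top AY|\le C\{(xE\|AY\|^2)^{1/2}+\|A\|x\}.\tag{10}$$
If symmetric $A_1,\dots,A_N$ satisfy $\|A_j\|\le c$ and $E\|A_jY\|^2\le c^2u_j$, where $c\ge1$, then for $0<\delta\le1$,
$$E\max_j\big(|Y^\top A_jY-EY^\top A_jY|-\delta u_j\big)_+\le Cc^2\delta^{-1}\log(2N).\tag{11}$$

**Lemma 4.** Suppose that the distributions $G$ are dominated by one $\sigma$-finite measure and all risks are finite. Then
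$$\inf_{\hat m}\sup_G\{EL_{\hat m}-K\min_mR_m\}=\sup_\pi\inf_{\hat m}\int\{EL_{\hat m}-K\min_mR_m\}\,\pi(dG),$$
where $\pi$ ranges over finitely supported priors.

## 5. Numerical examples

The following values are computed from the formulas in Theorems 2 and 3. They are worst-case constants, and no simulation is involved.

| $h$ | Pairwise GAIC (minimax) | Jackknife GAIC | Cross-validation | GAIC |
|---|---|---|---|---|
| 0.05 | 1.105 | 1.111 | 1.166 | 1.366 |
| 0.10 | 1.222 | 1.247 | 1.372 | 1.935 |
| 0.20 | 1.500 | 1.625 | 1.953 | 5.000 |
| 0.30 | 1.857 | 2.224 | 2.915 | $\infty$ |

At leverage $0.1$, no selector can guarantee an excess over the oracle risk below 22%. The jackknife GAIC comes within three percentage points of this limit and requires no semidefinite programming.

## 6. Discussions

Minimax selection under the KL principle does not require a consistent estimate of $\operatorname{tr}H_n$. It requires comparisons whose biases are controlled by the risks being compared. We have found the best constant that such comparisons, or any other procedure, can deliver.

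The loss here is evaluated at the observed design, as in Lv and Liu (2014). Prediction at a new random covariate is a different problem, because bias and noise then need not be separated; see Leeb (2008). Our results also do not concern selection consistency or the Bayesian criteria.

Three questions remain open. The selectors in Theorems 1 and 4 come from a minimax theorem, and we do not give efficient algorithms for them. The constant in Theorem 1 is sharp over all stable fits with the given response curves, but a particular family, such as unpenalized logistic fits, may have a smaller price. Finally, we do not know whether $K_h$ can be attained with probability tending to one as well as in expectation.

## Appendix A. Proofs

We write $I(\cdot\,;\cdot)$ for mutual information. A subscript $-i$ means that coordinate $i$ is omitted.

### A.1. Proof of Theorem 1

Let $f'$ be a copy of $f$ independent of $(\mu,f,Y)$. For an admissible triple, $(f,Y)$ and $(f',Y)$ have the same law. Hence
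$$E\rho\{\mu,f'(Y)\}-E\rho\{\mu,f(Y)\}=E[\mu\{f(Y)-f'(Y)\}]=E\operatorname{cov}\{\mu,f(Y)\mid Y\}.\tag{12}$$
Thus $K(\mathcal F)$ is the least $K\ge1$ such that $E\rho\{\mu,f'(Y)\}\le KE\rho\{\mu,f(Y)\}$ for all admissible triples. On the relevant compact set, $\rho$ is bounded, uniformly continuous, and Lipschitz in its second argument. In this proof, $C$ depends only on $b$, $\mathcal Y$ and $\mathcal F$.

**Part (a).** Put $K=K(\mathcal F)$. We first claim that for every $\epsilon>0$ there is $C_\epsilon$ such that
$$E\rho\{\mu,f'(Y)\}\le KE\rho\{\mu,f(Y)\}+\epsilon+C_\epsilon I(f;Y)\tag{13}$$
whenever $E(Y\mid\mu,f)=\mu$.

Otherwise there is a sequence of such triples with $I(f;Y)\to0$ for which the left side exceeds $KE\rho\{\mu,f(Y)\}+\epsilon$. By compactness, a subsequence converges in law. The identities $E\{(Y-\mu)\psi(\mu,f)\}=0$, for continuous $\psi$, pass to the limit. Pinsker's inequality makes $f$ and $Y$ independent in the limit. Both expected losses converge, so the limiting triple contradicts the definition of $K$. This proves (13).

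By Lemma 4, it suffices to construct a selector for each finitely supported prior. Let $k=k(G)$ minimize $R_m$. We sample from the posterior of $k$, following Thompson (1933), after erasing a few responses. The erasure argument is the area identity of coding theory (Ashikhmin et al., 2004; see also Montanari, 2008).

Obtain $Z$ from $Y$ by erasing each coordinate independently with probability $t$. Put $\iota_i=I(k;Y_i\mid Z_{-i})$. With a separate erasure probability $t_i$ for coordinate $i$, the chain rule gives
$$I(k;Z)=I(k;Z_{-i})+(1-t_i)\iota_i.$$
Therefore $dI(k;Z)/dt=-\sum_i\iota_i$. Since $0\le I(k;Z)\le\log M$, for any $\delta\in(0,1]$ there is $t\in[0,\delta]$ with
$$\sum_i\iota_i\le\delta^{-1}\log M.\tag{14}$$
Fix this $t$, and draw $\hat m$ from $w_m=P(k=m\mid Z)$. If $w_m^{(i)}=P(k=m\mid Z_{-i})$, Pinsker's inequality gives
$$E\|w-w^{(i)}\|_1\le(2\iota_i)^{1/2}.\tag{15}$$

Fill the erased coordinates with a fixed point of $\mathcal Y$. Let $f_{m,i}$ be the $i$th response curve of fit $m$ at the filled data. It is a function of $Z_{-i}$, and $f_{m,i}(Y_i)$ is the fitted value at the filled data unless $i$ was erased. The expected number of erasures is at most $\delta n$, so Condition 2 gives
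$$E\max_m\Big|L_m-\sum_i\rho\{\mu_i,f_{m,i}(Y_i)\}\Big|\le C\Delta_n\delta n.\tag{16}$$

Independence of the responses given $G$ implies $E(Y_i\mid G,Z_{-i})=\mu_i$. We may therefore apply (13), conditionally on $Z_{-i}$, to $(\mu_i,f_{k,i},Y_i)$. A conditionally independent copy of $f_{k,i}$ is obtained by drawing its index from $w^{(i)}$. By data processing,
$$E\sum_mw_m^{(i)}\rho\{\mu_i,f_{m,i}(Y_i)\}\le KE\rho\{\mu_i,f_{k,i}(Y_i)\}+\epsilon+C_\epsilon\iota_i .$$
Summing over $i$ and using (14)–(16) yields
$$EL_{\hat m}\le KEL_k+\epsilon n+C_\epsilon\frac{\log M}{\delta}+C\Big(\frac{n\log M}{\delta}\Big)^{1/2}+C\Delta_n\delta n .$$
Take $\delta=\{\log M/(n\Delta_n)\}^{1/2}$. The last three terms are then $o(n)$, uniformly in the prior and the list. Since $EL_k=E\min_mR_m$ and $\epsilon$ is arbitrary, part (a) follows.

**Part (b).** Choose an admissible triple with
$$E\rho\{\mu,f'(Y)\}>KE\rho\{\mu,f(Y)\}.$$
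We make three perturbations, each small enough to preserve this inequality.

1. Partition $\mathcal F$ into finitely many small cells, and replace $f$ by a representative $f_a$ of its cell $a$. Then $Y$ is independent of $a$, and $E(Y\mid\mu,a)=\mu$.
2. Keeping the conditional laws given $a$, make the cell probabilities rational. By repeating cells, take $a$ uniform on $\mathbb Z_M$ for some $M\ge2$.
3. Replace $Y$ by a draw from the normalized reference measure on a small ball around $Y$, and replace $\mu$ by the new conditional mean.

The conditional laws of the new response given $(\mu,a)$ define priors $\pi_a$ on distributions satisfying Condition 1. All the $\pi_a$ give the same marginal response law. If $r(a,a')$ denotes the expected loss of $f_{a'}$ under $\pi_a$, then
$$A:=M^{-2}\sum_{a,a'}r(a,a')>KB,\qquad B:=M^{-1}\sum_ar(a,a).$$

For $n$ divisible by $M$, split the observations into equal blocks indexed by $j\in\mathbb Z_M$. On block $j$, let fit $m$ be $\hat\theta_{m,i}=f_{m+j}(Y_i)$. These fits have $\Delta_n=O(1)$. Draw $J$ uniformly from $\mathbb Z_M$, and draw the response distributions on block $j$ independently from $\pi_{J+j}$.

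Now $Y$, and hence $\hat m$, is independent of $J$. Moreover, $EL_m=nA$ for every fixed $m$, and $EL_J=nB$. Given $J$, each $L_m$ is a sum of independent bounded variables, so
$$E\max_m|L_m-E(L_m\mid J)|=O(n^{1/2}).$$
It follows that $EL_{\hat m}\ge nA-O(n^{1/2})$, whereas $E\min_mR_m\le nB$. This proves part (b). ∎

### A.2. Proofs of Propositions 1 and 2

**Proposition 1.** Let $c_m$ be half the flip GAIC, plus the common constant $\sum_ib^*(\mu_i)$. Suppressing $m$ in the summands, we have
$$c_m-L_m=\sum_i\xi_i,\qquad \xi_i=-\varepsilon_if_i(Y_i)+\eta_i(Y_i-z_i)^2.$$
Since $Y_i$ is binary,
$$\xi_i=\eta_i(\mu_i-z_i)^2+\varepsilon_ig_i,$$
where $g_i$ is a bounded Lipschitz function of $(f_i(0),f_i(1))$ and does not depend on $Y_i$.

The definition of $z_i$ gives
$$\mu_i-E\{b'(\hat\theta_i)\mid Y_{-i}\}=(1-p_i^1+p_i^0)(\mu_i-z_i).$$
As $p_i^1-p_i^0\le\eta/4$, the inequalities of Pinsker and Jensen imply
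$$0\le\eta_i(\mu_i-z_i)^2\le\frac{\eta}{2(1-\eta/4)^2}E\{\rho(\mu_i,\hat\theta_i)\mid Y_{-i}\}.\tag{17}$$

Let $\partial_j$ denote the difference between the values at $Y_j=1$ and $Y_j=0$. For $i\ne j$,
$$E(\varepsilon_ig_i\varepsilon_jg_j)=\sigma_i^2\sigma_j^2E(\partial_jg_i\,\partial_ig_j).$$
Because $\sigma_i^2\le\min(\mu_i,1-\mu_i)$, the absolute value of this expression is at most $C_TE|\partial_j\hat\theta_i|$. Hence $S_m=\sum_i\varepsilon_ig_i$ satisfies $ES_m^2\le C_Tn\Delta_n$.

For every $k$, we have $L_{\hat m}\le c_k+\max_m|S_m|$. Taking expectations and using (17) proves (3). By Theorem 1(b), it also gives $K(\mathcal F)\le1+\eta/2+O(\eta^2)$.

For the reverse inequality, let $\eta$ be small. With probability $q$, take $f(y)=\eta(y-1/2)$ and $\mu=1/2\pm\sqrt\eta$ with a fair sign. Otherwise take $f=0$ and $\mu=1/2$. Drawing $Y$ with mean $\mu$ gives an admissible triple. By (12), the numerator in (2) is $q(1-q)\eta^2$. The denominator is
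$$q\{\rho(1/2+\sqrt\eta,0)+\log\cosh(\eta/4)-\eta^2\}=q\{2\eta+O(\eta^2)\}.$$
Letting $q\to0$ completes the proof. ∎

**Proposition 2.** Let $a$ be a fair sign and let $V$ be an independent Bernoulli$(q)$ variable. For small $t\le h/2$, put
$$f(y)=t\{y+a(|y|-q)\},\qquad \mu=\sqrt2\,ta(V-q).$$
Given $(a,V)$, let $Y$ have mean $\mu$, with support $\{-1,1\}$ if $V=1$ and support $\{0,-a\}$ if $V=0$. Given $a$, the mean of $Y$ is zero and $P(Y\ne0\mid a)$ does not depend on $a$. The triple is therefore admissible.

As $t\to0$, the ratio in (2) tends to
$$\frac{2\sqrt2\,q(1-q)}{(\sqrt2-1)^2q(1-q)+q}.$$
This tends to $1+\sqrt2$ as $q\to0$. ∎

### A.3. Proof of Theorem 2

**Upper bound.** By (1) and (4), with $Q=Q_{lk}$,
$$E\Lambda_{lk}=R_l-R_k+2\alpha\Big\{\mu^\top Q\mu+\sum_i\sigma_i^2(Q_{ii}-t_i)\Big\}\ge R_l-(1+2\alpha)R_k.\tag{18}$$
Note that $1+2\alpha=K_h$.

Write $\Lambda_{lk}=Y^\top AY$, where $A=P_k-P_l+2\alpha Q$. Then $\|A\|\le K_h$. With $W=P_k^\perp+P_l^\perp$, the bounds $-W\preceq Q\preceq W\preceq2I$ give $\|Q\mu\|^2\le2\mu^\top W\mu$. The same bound holds for $P_k-P_l$, so
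$$\|A\mu\|^2\le2K_h^2\mu^\top W\mu.$$
Also, $\alpha|Q_{ii}|\le(1+\alpha)\max(h_{k,i},h_{l,i})$. Together with the last part of (4), this bounds the squared norm of column $i$ of $A$ by $CK_h^2(h_{k,i}+h_{l,i})$. Consequently,
$$E\|AY\|^2\le CK_h^2(R_k+R_l).$$

Apply (11) to these quadratic forms and to the forms $\varepsilon^\top P_l\varepsilon$. There is a random variable $\Xi\ge0$, with $E\Xi\le CK_h^2\delta^{-1}\log M$, such that for all $k,l$,
$$\Lambda_{lk}\ge(1-\delta)R_l-(K_h+\delta)R_k-\Xi,\qquad L_l\le(1+\delta)R_l+\Xi .$$
Averaging the first inequality with weights $w_l$ and using (5) gives
$$(1-\delta)\sum_lw_lR_l\le(K_h+\delta)\min_kR_k+\Xi.$$
The second inequality now gives (6), on taking $\delta=\epsilon/5$.

**Lower bound.** We allow any $s\in[0,1)$, so that the argument also covers Corollary 1. On $q$ equally spaced points of a circle, let $\Pi_q$ project onto the sines and cosines of frequencies $1,\dots,\lfloor hq/2\rfloor$. This projection annihilates constants. Its diagonal is constant, equal to some $h_q\le h$ with $h_q\to h$.

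Take $M$ blocks of size $q$. Let $P_m$ equal $\Pi_q$ on block $m$ and zero elsewhere, and choose a block $J$ uniformly. On block $J$, draw the means independently from $N(0,1-s)$ and use Gaussian noise of variance $s$. On all other blocks, use mean zero and standard Gaussian noise.

Then $Y\sim N(0,I)$ independently of $J$, and
$$q^{-1}E(L_m\mid J)=\begin{cases}(1-h_q)(1-s)+h_qs,&m=J,\\ 1-s+h_q,&m\ne J.\end{cases}$$
For fixed $M$, the losses fluctuate about these conditional means by $O(q^{1/2})$ in expectation. Every selector therefore satisfies
$$EL_{\hat m}\ge q(1-M^{-1})(1+h-s)-o(q),$$
whereas
$$E\min_mR_m\le q\{(1-h)(1-s)+hs\}+o(q).$$
Taking $M$ large excludes every constant below $K_{h,s}$. At $s=0$, this constant is $K_h$. ∎

### A.4. Proof of Theorem 3

Each weight function is nondecreasing and satisfies $\omega(0)=1$ and $\omega(x)(1-x)^2\le1+x^2$. Define
$$\phi(x)=\frac{\omega(x)(1-x)^2+x(1-x)-1}{x}.$$
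For the three criteria, in the order of the table, $\phi(x)$ equals $2(1-x)^2-1$, $1-x$, and $1$. Each is nonincreasing on $(0,1)$ and at most one. We must show that the price is $\omega(h)/\phi(h)_+$.

**Upper bound.** Write (7) as $Y^\top A_mY$, where $A_m=P_m^\perp\operatorname{diag}\{\omega(h_{m,i})\}P_m^\perp$. Put $x=h_{m,j}$. Since $\sum_{i\ne j}(P_m)_{ij}^2=x(1-x)$,
$$\phi(h)x\le(A_m)_{jj}-1\le x^2+\omega(h)x(1-x)\le\omega(h)x.$$
Also $P_m^\perp\preceq A_m\preceq\omega(h)P_m^\perp$. Hence
$$\phi(h)R_m\le EY^\top A_mY-\operatorname{tr}\Sigma\le\omega(h)R_m .$$

The matrix $A_m-P_m^\perp$ is positive semidefinite, has norm at most $\omega(h)$, and has $j$th diagonal entry at most $\{1+\omega(h)\}h_{m,j}$. Thus column $j$ of $A_m-I$ has squared norm at most $C_hh_{m,j}$. It follows that
$$E\|(A_l-A_k)Y\|^2\le C_h(R_k+R_l).$$
By (11),
$$\{\phi(h)-\delta\}ER_{\hat m}\le\{\omega(h)+\delta\}\min_kR_k+C_h\delta^{-1}\log M.$$
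When $\phi(h)>0$, passing from $R_{\hat m}$ to $L_{\hat m}$ as in Section A.3 proves the upper bound.

**Lower bound.** Fix an integer $r\ge(1-h)/h$ and a number $\gamma>0$. We use two models and divide the observations into two parts.

The first part has $q$ clusters of size $r+1$, all with mean zero. The first response in each cluster is standard Gaussian, and the others are zero. Model 1 has one regressor for each cluster, with entries
$$\big(\sqrt h,\sqrt{(1-h)/r},\dots,\sqrt{(1-h)/r}\big).$$
Model 2 fits zero on this part.

The second part has $q$ noiseless responses equal to $\sqrt\gamma$. Here model 1 fits a constant and model 2 uses $\Pi_q$.

For large $q$, all leverages are at most $h$. We have $n=(r+2)q$, $R_1=hq$ and $R_2=\gamma q$. Divided by $q$, the two criteria converge in probability to $1+h\phi_r$ and $1+\omega(h)\gamma$, where
$$1+h\phi_r=\omega(h)(1-h)^2+\omega\{(1-h)/r\}h(1-h).$$
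If $\gamma>h\phi_r/\omega(h)$, model 1 is selected with probability tending to one. The price is then at least $h/\gamma$. Since $\phi_r\to\phi(h)$ as $r\to\infty$, the price is at least $\omega(h)/\phi(h)_+$. ∎

### A.5. Proof of Theorem 4

Write $v=v_n(K,\tau_n)$. A configuration with one scenario, $\nu=0$ and $\Gamma=\Sigma_1$ shows that
$$v\ge-(K-1)n.\tag{19}$$

**Lower bound.** For a configuration, let $u$ be the first term in (9). Since $|r_m(a)-r_m(a')|\le n$, its value is at most $u-K(u-n)$. By (19), we may restrict attention to configurations with $u\le(2K-1)n/(K-1)$.

Choose $a$ uniformly and generate the Gaussian scenario described after (8). Every selector is independent of $a$, so $Er_{\hat m}(a)\ge u$. Apply (11) separately to $\|P_m^\perp\mu\|^2$ and $\|P_m\varepsilon\|^2$, after diagonalizing and rescaling the covariance of $\mu$. For $\delta\le1/2$, this gives
$$EL_{\hat m}\ge(1-2\delta)u-C\tau_n\delta^{-1}\log M .$$
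Also $E(\min_mR_m\mid a)\le\min_mr_m(a)$. Taking $\delta=(\tau_n\log M/n)^{1/2}$ proves $\operatorname{Reg}_n(K)\ge v-o(n)$.

**Upper bound, step 1: a rule for each prior.** By Lemma 4, fix a finitely supported prior. Let $\hat\Sigma=E\{\Sigma(G)\mid Y\}$, and let $\hat m$ minimize
$$\|P_m^\perp Y\|^2+\operatorname{tr}\{(2P_m-I)\hat\Sigma\}.\tag{20}$$
Now let $u$ denote the expected minimum of (20), and put $u_0=E\min_mR_m$.

With $\Sigma(G)$ in place of $\hat\Sigma$, expression (20) is unbiased for $R_m$ given $G$. This replacement does not change its expectation at $\hat m$, because $\hat m$ is a function of $Y$. Since $E(\|P_m^\perp Y\|^2\mid G)\le R_m+n$, inequality (11) with $\delta=(\log M/n)^{1/2}$ gives
$$EL_{\hat m}\le\{1+o(1)\}u+o(n).$$
Evaluating (20) at an oracle index shows that $u\le u_0+n$. If $u_0$ exceeds a sufficiently large multiple of $n$, depending only on $K$, then (19) already gives $EL_{\hat m}-Ku_0\le v$ for large $n$. Otherwise $u=O(n)$. It remains to prove
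$$u-Ku_0\le v+o(n).\tag{21}$$

**Step 2: a common covariance.** Fix positive integers $N$ and $q$, and put $\tau=q^{3/2}$. Given $Y$, draw $G_1,\dots,G_N$ independently from the posterior. Each pair $(G_a,Y)$ has the law of $(G,Y)$. Let $k_a$ be an oracle index for $G_a$.

We localize by revealing noisy copies of $Y$, a device from Eldan (2020) and El Alaoui and Montanari (2022). Let $Z_j=Y+\sqrt\tau W_j$, where the $W_j$ are independent standard Gaussian vectors. Define
$$F_j=(k_1,\dots,k_N,Z_1,\dots,Z_j),\qquad\Gamma_j=\operatorname{cov}(Y\mid F_j).$$
Averaging $Z_1,\dots,Z_q$ shows that $E\operatorname{tr}\Gamma_q\le n\tau/q$. Comparison with the best linear predictor of $Y$ from $Z_{j+1}$, conditionally on $F_j$, gives
$$E\operatorname{tr}\Gamma_j-E\operatorname{tr}\Gamma_{j+1}\ge E\operatorname{tr}\{\Gamma_j^2(\Gamma_j+\tau I)^{-1}\}\ge E\operatorname{tr}(\Gamma_j-\tau I)_+.$$
For some $j\in[q,2q)$, therefore, $F=F_j$ and $\Gamma_F=\Gamma_j$ satisfy
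$$E\operatorname{tr}(\Gamma_F-\tau I)_+\le nq^{-1/2}.\tag{22}$$
The Gaussian channel bound and the entropy bound for the indices give, for each $a$,
$$I(Y;F\mid G_a)\le\frac{jn}{2\tau}+N\log M\le nq^{-1/2}+N\log M=:\mathcal I.\tag{23}$$

Set $\nu=E(Y\mid F)$ and $\Sigma_a=E\{\Sigma(G_a)\mid F\}$. By convexity, $\Sigma_a\in\mathcal S$. Define $r_m^F(a)$ by (8), using $\Gamma_F$, and let $V_F$ be the corresponding value of (9).

In expected trace norm, $N^{-1}\sum_a\Sigma(G_a)$ is within $nN^{-1/2}$ of $\hat\Sigma$. Conditioning on $F$ therefore gives
$$u\le E\min_m\frac1N\sum_ar_m^F(a)+nN^{-1/2}.$$
Since $k_a$ is a function of $F$, we also have $u_0=Er^F_{k_a}(a)\ge E\min_mr_m^F(a)$. Hence
$$u-Ku_0\le EV_F+nN^{-1/2}.\tag{24}$$

**Step 3: approximate feasibility.** Fix $a$, and put $\varepsilon=Y-\mu(G_a)$ and $e=E(\varepsilon\mid F,G_a)$. Let $\Pi$ project onto the positive eigenspace of $\Sigma_a-\Gamma_F$. It is a function of $F$. By the conditional covariance decomposition,
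$$E\operatorname{tr}(\Sigma_a-\Gamma_F)_+\le E|\varepsilon^\top\Pi\varepsilon-\operatorname{tr}\{\Pi\Sigma(G_a)\}|+E\|e\|^2.\tag{25}$$

We use the entropy inequality $E_P\xi\le\operatorname{KL}(P,P')+\log E_{P'}e^\xi$. Conditionally on $G_a$, take $P$ to be the joint law of $(Y,F)$ and $P'$ the product of its marginals. The choice $\xi=\kappa^{-2}(e^\top\varepsilon-\|e\|^2/2)$, together with Condition 3 and (23), gives
$$E\|e\|^2\le2\kappa^2\mathcal I.$$

Write the absolute value in (25) as $\psi(\Xi)$, where $\psi(x)=C\{(nx)^{1/2}+x\}$. Under $P'$, inequality (10) gives $P'(\Xi>x)\le4\exp(-x)$, and hence $E_{P'}\exp(\Xi/2)\le5$. The entropy inequality gives $E\Xi\le2\mathcal I+2\log5$. By concavity of $\psi$,
$$E\operatorname{tr}(\Sigma_a-\Gamma_F)_+\le C\{(n\mathcal I)^{1/2}+\mathcal I\}\le Cnq^{-1/4}+o(n).\tag{26}$$

**Step 4: exact feasibility.** Define
$$\Gamma^\circ=\Gamma_F-(\Gamma_F-\tau I)_+,\qquad\Gamma=\Gamma^\circ+\sum_a(\Sigma_a-\Gamma^\circ)_+.$$
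Then $\Sigma_a\preceq\Gamma\preceq(\tau+N)I$ for every $a$. For large $n$, this is a configuration of width $\tau_n$.

By (22), (26) and subadditivity of $\operatorname{tr}(\cdot)_+$,
$$E\operatorname{tr}|\Gamma-\Gamma_F|\le CNnq^{-1/4}+o(n).$$
Replacing $\Gamma_F$ by $\Gamma$ changes (9) by at most $(1+K)\operatorname{tr}|\Gamma-\Gamma_F|$. Thus (24) gives
$$u-Ku_0\le v+nN^{-1/2}+C(1+K)Nnq^{-1/4}+o(n).$$
All bounds are uniform in the prior, the list and $\mathcal S$. Letting $n$, then $q$, then $N$ tend to infinity proves (21). ∎

### A.6. Proof of Corollary 1

The lower bound was proved in Section A.3. By Theorem 4, it remains to show that (9) is nonpositive when
$$K=K_{h,s}=1+\frac{2h}{1-h+hs/(1-s)}.$$

Let $k_a$ minimize $r_m(a)$. Fix two scenarios $a,a'$, and put $k=k_a$, $l=k_{a'}$ and $D=\Sigma_a-\Sigma_{a'}$. Lemma 1, with $U_1=\Gamma-\Sigma_a$ and $U_2=\Gamma-\Sigma_{a'}$, gives
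$$r_k(a)+r_l(a')\ge\sum_i\big\{(1-h_{k,i}-h_{l,i})|D_{ii}|+h_{k,i}(\Sigma_a)_{ii}+h_{l,i}(\Sigma_{a'})_{ii}\big\}.$$
If $D_{ii}\ge0$, then $D_{ii}\le1-s$, and the $i$th summand is at least
$$D_{ii}\Big(1-h_{l,i}+\frac{h_{l,i}s}{1-s}\Big)\ge\frac{2h_{l,i}D_{ii}}{K-1}\ge\frac{2(h_{l,i}-h_{k,i})D_{ii}}{K-1}.$$
The case $D_{ii}<0$ is symmetric. By (8), it follows that
$$r_l(a)+r_k(a')=r_k(a)+r_l(a')+2\operatorname{tr}\{(P_l-P_k)D\}\le K\{r_k(a)+r_l(a')\}.$$
Averaging over $a$ and $a'$ yields
$$\min_m\frac1N\sum_ar_m(a)\le\frac1{N^2}\sum_{a,a'}r_{k_{a'}}(a)\le\frac KN\sum_ar_{k_a}(a),$$
as required. ∎

### A.7. Proofs of Lemmas 1–4

**Lemma 1.** Since $U_2+D_-=D_++U_1$, there is an orthogonal $2n\times2n$ matrix $O$ with
$$(U_2^{1/2},D_-^{1/2})=(D_+^{1/2},U_1^{1/2})O.$$
The cosine–sine decomposition (see Paige and Wei, 1994) states that
$$O=\begin{pmatrix}O_1&0\\0&O_2\end{pmatrix}\begin{pmatrix}C&-S\\S&C\end{pmatrix}\begin{pmatrix}O_3&0\\0&O_4\end{pmatrix}^{\!\top},$$
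where the $O_j$ are orthogonal and $C,S$ are nonnegative diagonal matrices with $C^2+S^2=I$.

Let $p,u,v,q$ be corresponding columns of $D_+^{1/2}O_1$, $U_1^{1/2}O_2$, $U_2^{1/2}O_3$ and $D_-^{1/2}O_4$. Let $c,s$ be the corresponding diagonal entries of $C,S$. Then $p\perp q$, $v=cp+su$ and $q=-sp+cu$. In particular,
$$cu=q+sp,\qquad cv=p+sq.$$
Put
$$x=\|P_1p\|^2+\|P_2q\|^2,\qquad y=\|P_1q\|^2+\|P_2p\|^2,\qquad z=\|p\|^2+\|q\|^2.$$
The lemma follows by summing over columns, once we show that
$$B:=\|P_1^\perp u\|^2+\|P_2^\perp v\|^2\ge z-x-y.$$

This is immediate if $z\le x+y$. If $c=0$, then $q=-p$, so $p=q=0$ and it is again immediate. In the remaining case, orthogonality and the triangle inequality give
$$c^2B\ge(1+s^2)z-(\sqrt y+s\sqrt x)^2.$$
Subtracting $c^2(z-x-y)$ yields
$$c^2\{B-(z-x-y)\}\ge2s^2(z-x-y)+(\sqrt x-s\sqrt y)^2\ge0.\qquad∎$$

**Lemma 2.** Let $\mathcal Q=\{Q:-P_k^\perp\preceq Q\preceq P_l^\perp\}$ and $g_i=h_{k,i}+h_{l,i}$. Semidefinite duality gives
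$$\max_{Q\in\mathcal Q}\operatorname{tr}(QD)=\inf\{\operatorname{tr}(P_k^\perp U_1)+\operatorname{tr}(P_l^\perp U_2):U_1,U_2\succeq0,\ U_2-U_1=D\}.$$
There is no duality gap because the problem on the right is strictly feasible.

Fix signs $e_i\in\{-1,1\}$, and take $D=\operatorname{diag}(e_i\lambda_i)$, where $\lambda$ is a probability vector. Lemma 1 implies
$$\max_{Q\in\mathcal Q}\sum_i\lambda_i(e_iQ_{ii}-1+g_i)\ge0.$$
By the minimax theorem, a single $Q^e\in\mathcal Q$ satisfies $e_iQ^e_{ii}\ge1-g_i$ for all $i$.

If $e_i=1$, put $Z=P_l^\perp-Q^e$. Then $0\preceq Z\preceq2I$ and $Z_{ii}\le h_{k,i}$. Hence
$$Q^e_{ii}-(1-h_{l,i})\in[-h_{k,i},0].$$
Moreover, the off-diagonal part of column $i$ of $Q^e=I-P_l-Z$ has norm at most
$$h_{l,i}^{1/2}+(2h_{k,i})^{1/2}\le(3g_i)^{1/2}.$$
If $e_i=-1$, use $Z=Q^e+P_k^\perp$ instead. This gives the same column bound and
$$Q^e_{ii}+(1-h_{k,i})\in[0,h_{l,i}].$$

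Finally, choose the signs independently, with $\pi_i=P(e_i=1)$ satisfying
$$\pi_i(1-h_{l,i})-(1-\pi_i)(1-h_{k,i})=t_i.$$
By convexity, $Q=EQ^e$ satisfies (4). ∎

**Lemma 3.** The Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that, for a vector $\xi$ of independent centred variables with sub-Gaussian constant $\kappa$,
$$P\{|\xi^\top B\xi-E\xi^\top B\xi|>C(\|B\|_F\sqrt x+\|B\|x)\}\le2e^{-x}.$$
Apply it to the standardized errors with $B=\Sigma^{1/2}A\Sigma^{1/2}$. Here $\|B\|\le\|A\|$ and $\|B\|_F^2\le\operatorname{tr}(A\Sigma A)$. The linear term $2\mu^\top A\varepsilon$ is sub-Gaussian with constant at most $2\kappa\|A\mu\|$. Since $E\|AY\|^2=\|A\mu\|^2+\operatorname{tr}(A\Sigma A)$, we obtain (10).

For (11), bound the right side of (10) by $\delta u_j+Cc^2x/\delta$, take a union bound, and integrate the tail. ∎

**Lemma 4.** Identify a selector with its vector of selection probabilities. These vectors form a convex, weak-star compact subset of $(L^\infty)^M$. For each finitely supported prior, the average regret is affine and weak-star continuous in the selector. It is also affine in the prior. The minimax theorem of Fan (1953) allows the infimum and supremum to be exchanged for a convex–concave function that is lower semicontinuous in its convex argument, when that argument ranges over a compact set. This gives the result. ∎
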